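\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{samplingscheme}{Sampling Scheme}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\RSW}{\text{\rm RS-}W_1}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{Randomised signatures compress the signature and characterise laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

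\begin{abstract}
The randomised signature is used as a substitute for the path signature, on the premise that it keeps the information of the signature in far fewer coordinates. We prove this premise for dense Gaussian weights and the usual nonlinear activations. One randomised signature of dimension $O(\log d)$ yields, by explicit linear readouts and to any fixed accuracy, every signature coefficient of every path of bounded $\ell^1$-length in $\R^d$. The order $\log d$ is optimal. We then show that the randomised signature has no moment problem. For every bounded non-constant Lipschitz activation, its expectation in the limit of large dimension determines the law of any random path of integrable length up to tree-like equivalence, and the law of any integrable time-augmented continuous semimartingale. Both statements are false for the expected signature. As consequences, linear readouts are universal on path space, the randomised signature Wasserstein distance controls the Wasserstein distance in a dimension that does not depend on the sampling frequency, and reservoir neural stochastic differential equations approximate all square-integrable It\^o processes.
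\end{abstract}

\section{Introduction}

This article studies the randomised signature with dense independent weights and a nonlinear activation function. We show that it contains the path signature in compressed form and that its expectation characterises the law of a stochastic process.

The signature owes its role in machine learning to three facts. It determines a path up to tree-like equivalence \citep{HL}, its linear functionals are universal, and under growth conditions its expectation determines its law \citep{CL}. Its drawback is that level $n$ has $d^n$ coordinates. \citet{CGGOTa,CGGOTb} used the Johnson--Lindenstrauss lemma to project the linear equation of the signature to a low dimension. This led them to propose the solution of the nonlinear equation $dZ=\sum_i\sigma(A_iZ+\xi_i)\,dx^i$, with random $A_i$ and $\xi_i$, as a replacement for the signature. The projection argument itself does not apply to the nonlinear equation.

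\citet{BGW} built a generative model for time series on this object. Their loss, the RS-$W_1$ distance, compares expected randomised signatures in the way that \citet{Ni} compare expected signatures. Their generator is a linear readout of a randomised signature of Brownian motion. The loss has since served as a benchmark \citep{Mueller}. They justify it by universality results for streams with a fixed number of steps. These results use sparse block matrices that store the whole input, so that the dimension exceeds $d$ times the number of steps. They leave open what happens for dense weights, whether the dimension must grow when the data are sampled more finely, and whether the loss separates laws of continuous-time or unbounded processes.

Other results on randomised signatures of continuous paths are of two kinds. The first kind concerns large dimension. \citet{MLS} computed the limiting kernel for vector fields $A_i\varphi(z)+b_i$ and identified it with the signature kernel when $\varphi$ is the identity. For linear vector fields, \citet{MOWSL} obtained approximation by linear readouts, and \citet{PCT} extended the kernel limit to rough paths. The second kind uses the solutions for all initial values at once. Following a conjecture of \citet{AGTZ}, \citet{GMT} reconstruct signature coefficients exactly from this flow, for two-layer vector fields with exponential activation. They also note that the linear independence on which their proof rests fails for the usual one-layer fields. We know of no earlier result that recovers the signature, or the law of a continuous path, from a single trajectory of the nonlinear system with dense independent weights.

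We prove both. Theorem \ref{thm:JL} gives linear readouts that recover all signature coefficients, simultaneously for all paths of bounded length, in dimension $O(\log d)$. It covers Tanh, Sigmoid, ReLU, Softplus, GELU and SiLU. Theorems \ref{thm:law} and \ref{thm:semi} show that for bounded activations the limiting RS-$W_1$ distance separates laws under a first moment condition. A version based on the terminal difference needs no integrability at all. In contrast, the expected signature can fail to determine the law even when all moments are finite. Sufficient conditions for it are given by \citet{CL}, \citet{HP} and \citet{Zhao}. Without such conditions one normalises the signature \citep{CO} or passes to unitary developments \citep{CL}. The randomised signature needs no such modification. Universality of the discriminator and of the generator follows in Theorems \ref{thm:univ} and \ref{thm:gen}.

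The proofs pass through a system of infinite dimension. Its terminal value is a sum of integrals of random features along its own trajectory. It therefore encodes the vector measure traced out by that trajectory, and the mean of this measure determines the law by the chain rule. The separation of measures by ridge functions goes back to \citet{Hornik}. For the signature itself, a description by vector measures appears in the recent preprint \citet{VM}. To return to finite dimension we use the cavity method \citep{MPV}, with a nuclear norm estimate that makes the error independent of the number of steps. For a fixed number of steps, convergence without a rate also follows from \citet{Yang}. Uniformity over paths comes from Maurey's sampling argument \citep{Pisier}, applied to a differential equation as in \citet{Campbell}.

Our matrices have entries of variance proportional to $1/N$. The unscaled matrices in the experiments of \citet{BGW} are not covered. We also do not treat drivers rougher than semimartingales, or the convergence of training algorithms.

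Section \ref{sec:RS} constructs the infinite-dimensional system, bounds its distance from the finite one and recovers the signature. Section \ref{sec:law} treats laws of paths of bounded variation, universality and the RS-$W_1$ metric. Section \ref{sec:semi} treats semimartingales and the generator.

\section{Randomised signature of a path}\label{sec:RS}

Fix $T>0$ and $d\in\mathbb N$. A \emph{path} is a continuous function $x:[0,T]\to\R^d$ of bounded variation with $x_0=0$. Its length $\ell(x)$ is its total variation for the $\ell^1$-norm $|\cdot|_1$. A \emph{stream} is a finite sequence $x=(x_1,\dots,x_m)$ of increments in $\R^d$, with length $\ell(x)=\sum_k|x_k|_1$. The increments of a path $x$ along a partition $\pi$ form a stream $x^\pi$. Given Lipschitz vector fields $V_1,\dots,V_d$ on a separable Hilbert space, a path or a stream drives the system
\begin{equation}\label{eq:system}
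Z_t=\sum_{i=1}^d\int_0^tV_i(Z_s)\,dx^i_s
\qquad\text{or}\qquad
Z_k=Z_{k-1}+\sum_{i=1}^dV_i(Z_{k-1})x_k^i,\quad Z_0=0 .
\end{equation}
Let $H_N$ be $\R^N$ with the scalar product $\langle u,v\rangle_N=N^{-1}\sum_ju_jv_j$ and norm $\|\cdot\|_N$. The Euclidean norm is written $|\cdot|_2$, the operator norm $\|\cdot\|$, and canonical basis vectors $e_i$. Scalar functions act on vectors componentwise.

\begin{definition}[Randomised signature]
Let $A_i\in\R^{N\times N}$, $\xi_i\in\R^N$ and $\sigma:\R\to\R$. The randomised signature $\RS^N(x)$ of a path or stream $x$ is the terminal value of \eqref{eq:system} on $H_N$ for $V_i(z)=\sigma(A_iz+\xi_i)$.
\end{definition}

The recursion of \citet{BGW} is the case of a stream with $x^1_k=1$, so that the first coordinate acts as a clock. We require a clock only where we say so.

\begin{samplingscheme}\label{scheme}
All entries of $A_1,\dots,A_d,\xi_1,\dots,\xi_d$ are independent. Those of $A_i$ have law $\mathcal N(0,1/N)$ and those of $\xi_i$ have law $\mathcal N(0,1)$.
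\end{samplingscheme}

\begin{assumption}\label{ass}
The activation $\sigma$ is Lipschitz and not affine.
\end{assumption}

Both are in force throughout, and we put $\Lambda=\max(1,\mathrm{Lip}(\sigma),|\sigma(0)|)$. Variances $\alpha^2/N$ and $\beta^2$ reduce to this scheme by rescaling $Z$ and replacing $\sigma$ with $(\alpha/\beta)\sigma(\beta\,\cdot)$. The event
\[
\cE=\{\|A_i\|\le3\text{ and }\|\xi_i\|_N\le2\text{ for all }i\}
\]
satisfies $\PP(\cE^c)\le2de^{-N/2}$ \citep{DS}. We always take $N\ge4\log(2d)$, so that $\PP(\cE^c)\le e^{-N/4}$. On $\cE$ the fields $V_i$ are $3\Lambda$-Lipschitz and $\|V_i(0)\|_N\le3\Lambda$.

For a word $v$ of length $|v|$ in the letters $1,\dots,d$, the signature coefficients are given by $\Sig^\emptyset_t=1$ and $\Sig^{vi}_t=\int_0^t\Sig^v_s\,dx^i_s$. We write $\Sig(x)$ for the terminal value. The signature solves \eqref{eq:system} on $\ell^2$ of the nonempty words, for the $1$-Lipschitz fields $s\mapsto e_i+\sum_vs_ve_{vi}$. The second system in \eqref{eq:system} then defines $\Sig(x)$ for streams. In both cases $|\Sig^v(x)|\le\ell(x)^{|v|}/|v|!$.

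We begin with estimates that do not depend on any dimension. For $L>0$ let $\mathcal N_m$ be the set of the $(2d+1)^m$ streams with $m$ steps, each equal to $0$ or to some $\pm(L/m)e_i$.

\begin{lemma}\label{lem:det}
Let the fields $V_i$ be $M$-Lipschitz with $\|V_i(0)\|\le M$, and let $z(x)$ be the terminal value of \eqref{eq:system}. There is $C=C(M,L)$ such that $\|z\|\le C$ on paths and streams of length at most $L$, and such that the following hold for paths $x,y$ of length at most $L$.
\begin{enumerate}
\item[(a)] $\|z(x)-z(y)\|\le C\sup_t|x_t-y_t|_1$.
\item[(b)] If $x$ has length at most $\eta$ on each interval of $\pi$, then $\|z(x)-z(x^\pi)\|\le C\eta$.
\item[(c)] For each $m$ there is $\hat x\in\mathcal N_m$ with $\|z(x)-z(\hat x)\|\le C/\sqrt m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gronwall's lemma bounds the solution and its total variation. For (a), let $Z,Z'$ be the two solutions and write
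\[
Z_t-Z'_t=\sum_i\int_0^t\big(V_i(Z)-V_i(Z')\big)\,dx^i+\sum_i\int_0^tV_i(Z')\,d(x-y)^i .
\]
After integration by parts the last sum is at most $C\sup_t|x_t-y_t|_1$, and Gronwall's lemma applies. For (b), an interval on which $x$ has length $l$ contributes a local error of at most $Cl^2$. These errors sum to at most $CL\eta$, and we use the discrete Gronwall lemma.

For (c), cut $x$ into $m$ pieces of equal length, with increments $x_1,\dots,x_m$. By (b) we may replace $x$ with this stream. Let $\hat x_1,\dots,\hat x_m$ be independent, where $\hat x_k=\operatorname{sign}(x_k^i)(L/m)e_i$ with probability $m|x_k^i|/L$, and $\hat x_k=0$ with the remaining probability. Then $\hat x_k$ has mean $x_k$, and
\[
\hat Z_k-Z_k=\sum_{j\le k}\sum_i\big(V_i(\hat Z_{j-1})-V_i(Z_{j-1})\big)x_j^i+\sum_{j\le k}\sum_iV_i(\hat Z_{j-1})(\hat x_j^i-x_j^i).
\]
The last term is a martingale with increments bounded by $C/m$, so its $L^2$-norm is at most $C/\sqrt m$. By Gronwall's lemma the same holds for $\hat Z_m-Z_m$. Some realisation of $\hat x$ therefore satisfies the claim.
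\end{proof}

\subsection{The limit of large dimension}

Let $(\Omega',Q)$ be a probability space generated by independent standard normal variables $g_{i,k}$, where $1\le i\le d$ and $k\ge0$. Put $H_\infty=L^2(Q)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and fix an orthonormal basis $(u_k)_{k\ge1}$. For $z\in H_\infty$ define the following elements of $H_\infty$:
\[
G_iz=\sum_{k\ge1}\langle z,u_k\rangle g_{i,k},\qquad \zeta_i=g_{i,0},\qquad V_i(z)=\sigma(G_iz+\zeta_i).
\]
The $G_i$ are linear isometries. Viewed as processes indexed by $z$, they are independent and centred Gaussian, with covariance $\langle z,z'\rangle$. The fields $V_i$ satisfy Lemma \ref{lem:det} with $M=3\Lambda$. We denote the terminal value of \eqref{eq:system} by $\RS^\infty(x)$ and set
\[
K_N(x,y)=\langle\RS^N(x),\RS^N(y)\rangle_N,\qquad K_\infty(x,y)=\langle\RS^\infty(x),\RS^\infty(y)\rangle .
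\]

The next two lemmas also cover the readouts of Section \ref{sec:JL}. Given smooth Lipschitz functions $\phi_0:\R\to\R$ and $\phi:\R^2\to\R$, define vectors in $\R^N$, indexed by nonempty words, by
\begin{equation}\label{eq:readout}
w_i=\phi_0(\xi_i),\qquad w_{vi}=\phi(A_iw_v,\xi_i).
\end{equation}
Let $\mathcal Y$ consist of the $w_v$ with $|v|\le n$ and of the $\RS^N(x)$ for streams $x$ with $\ell(x)\le L$. Constants in this section may depend on $\sigma,L,n,\phi_0,\phi$. They never depend on $N$, on $d$ or on the number of steps. For $Y\in\mathcal Y$ let $Y^\circ$ be the same vector computed after setting the first row of every $A_i$ and the first entry of every $\xi_i$ to zero. It is independent of these rows and entries.

\begin{lemma}\label{lem:cavity}
For $Y\in\mathcal Y$ and $p<\infty$, the variables $\|Y\|_N$, $\|Y^\circ\|_N$ and $\sqrt N\|Y-Y^\circ\|_N$ are bounded in $L^p$ by a constant $C_p$. Moreover, for every $j$,
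\begin{equation}\label{eq:cavity}
\|(A_jY)_1-(A_jY^\circ)_1\|_{L^2}\le C/\sqrt N .
\end{equation}
\end{lemma}

\begin{proof}
Our bounds involve $\sigma$ only through $\Lambda$. By mollification and Fatou's lemma we may assume that $\sigma$ is smooth.

\emph{First part: moments.} Let $Y=Z_m=\RS^N(x)$. Put $l_i=\sum_k|x_k^i|$, $\theta_i=1+\|A_i\|+\|\xi_i\|_N$ and $M=\exp(\Lambda\sum_il_i\theta_i)$. Since $\sum_il_i\le L$, Jensen's inequality gives $\E M^p\le\E e^{p\Lambda L\theta_1}$. This is bounded uniformly in $N$ by Gaussian concentration. Induction over $k$ shows that $1+\|Z_k\|_N$ and $1+\|Z^\circ_k\|_N$ are at most $M$. The recursions for $Z$ and $Z^\circ$ differ only in the first component, so
\[
|Y-Y^\circ|_2\le\Lambda M\sum_{k,i}|x_k^i|\,\big|(A_iZ^\circ_{k-1})_1+(\xi_i)_1\big| .
\]
Given $Z^\circ_{k-1}$, the variable $(A_iZ^\circ_{k-1})_1$ is centred normal with variance $\|Z^\circ_{k-1}\|_N^2$. Hence $|Y-Y^\circ|_2=\sqrt N\|Y-Y^\circ\|_N$ is bounded in $L^p$. For the readouts the same bounds follow by induction over the word. Indeed, $\|w_{vi}\|_N\le C\theta_i(1+\|w_v\|_N)$, likewise for $w^\circ_{vi}$, and
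\[
|w_i-w_i^\circ|_2\le C|(\xi_i)_1|,\qquad
|w_{vi}-w_{vi}^\circ|_2\le C\big(\|A_i\|\,|w_v-w_v^\circ|_2+|(A_iw_v^\circ)_1|+|(\xi_i)_1|\big).
\]

\emph{Second part: proof of \eqref{eq:cavity}.} Let $g$ be $\sqrt N$ times the first row of $A_j$. Fix all other weights and regard $U=Y-Y^\circ$ as a function of the standard normal vector $g$. The variable in \eqref{eq:cavity} is $g^\top U/\sqrt N$. Both $U$ and its Jacobian $DU$ grow at most polynomially, so two Gaussian integrations by parts give
\[
\E\big[(g^\top U-\operatorname{tr}DU)^2\big]=\E|U|_2^2+\E\operatorname{tr}\big((DU)^2\big).
\]
With the nuclear norm $\|\cdot\|_*$, it follows that $\E[(g^\top U)^2]\le2\E|U|_2^2+4\E\|DU\|_*^2$. As $Y^\circ$ does not depend on $g$, it remains to bound $\|DY\|_*$ in $L^2$. For $Y=Z_m$ the chain rule gives
\[
DY=\sum_kx_k^j\,\sigma'\big((A_jZ_{k-1}+\xi_j)_1\big)\,J_ke_1\frac{Z_{k-1}^\top}{\sqrt N},
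\]
where $J_k$ is the Jacobian of the map $Z_k\mapsto Z_m$ and $\|J_k\|\le M$. Each summand has rank at most one, so $\|DY\|_*\le\Lambda LM^2$. For the readouts, $Dw_i=0$ and
\[
Dw_{vi}=\operatorname{diag}(\partial_1\phi)\big(A_iDw_v+\delta_{ij}e_1w_v^\top/\sqrt N\big).
\]
Thus $\|Dw_{vi}\|_*\le C(\|A_i\|\|Dw_v\|_*+\|w_v\|_N)$, and induction completes the proof.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $Y,Y'\in\mathcal Y$ and $F=\langle Y,Y'\rangle_N$. Then $F$ and $\langle Y^\circ,Y'^\circ\rangle_N$ are within $C/\sqrt N$ of $\E F$ in $L^2$. For $t>0$,
\[
\PP\big(\cE\cap\{|F-\E F|>C(1+t)/\sqrt N\}\big)\le2e^{-t^2/2}.
\]
\end{lemma}

\begin{proof}
The vector $\Gamma=(\sqrt NA_i,\xi_i)_{i\le d}$ is standard normal. For two values $\Gamma,\tilde\Gamma\in\cE$, each $\|A_i-\tilde A_i\|$ and $\|\xi_i-\tilde\xi_i\|_N$ is at most $|\Gamma-\tilde\Gamma|_2/\sqrt N$. Gronwall's lemma, or induction over the word, gives $\|Y\|_N\le C$ and $\|Y(\Gamma)-Y(\tilde\Gamma)\|_N\le C|\Gamma-\tilde\Gamma|_2/\sqrt N$. So the restriction of $F$ to $\cE$ has an extension $\tilde F$ that is bounded by $C$ and $C/\sqrt N$-Lipschitz. By Lemma \ref{lem:cavity}, $\|F-\tilde F\|_{L^2}\le C\PP(\cE^c)^{1/4}\le Ce^{-N/16}$. The claims on $F$ now follow from Gaussian concentration for $\tilde F$. Finally, Lemma \ref{lem:cavity} with $p=4$ gives $\|F-\langle Y^\circ,Y'^\circ\rangle_N\|_{L^2}\le C/\sqrt N$.
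\end{proof}

\begin{theorem}[Limit of large dimension]\label{thm:limit}
For every $L$ there is $C=C(\sigma,L)$ with the following properties.
\begin{enumerate}
\item[(i)] For all streams $x,y$ of length at most $L$, we have $\|K_N(x,y)-K_\infty(x,y)\|_{L^2}\le C/\sqrt N$.
\item[(ii)] Let $\eps\in(0,1)$ and $N\ge C\eps^{-4}\log(2d)$. With probability at least $1-e^{-\eps^2N/C}$, the event $\cE$ holds and $|K_N(x,y)-K_\infty(x,y)|\le\eps$ for all paths $x,y$ of length at most $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(U,U')$ be centred normal with covariance matrix $\Sigma$, and let $\zeta$ be an independent standard normal variable. Put
\[
\Psi_{ii}(\Sigma)=\E[\sigma(U+\zeta)\sigma(U'+\zeta)],\qquad\Psi_{ij}(\Sigma)=\E[\sigma(U+\zeta)]\,\E[\sigma(U'+\zeta)]\quad(i\ne j).
\]
If $z,z'\in H_\infty$ have Gram matrix $\Sigma$, then $\langle V_i(z),V_j(z')\rangle=\Psi_{ij}(\Sigma)$. We claim that
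\begin{equation}\label{eq:Psi}
|\Psi_{ij}(\Sigma)-\Psi_{ij}(\Sigma')|\le C(1+\|\Sigma\|+\|\Sigma'\|)\|\Sigma-\Sigma'\| .
\end{equation}
We may take $\sigma$ smooth. Along the segment from $\Sigma$ to $\Sigma'$, the derivative of $\E f(U,U')$ is $\frac12\sum_{a,b}(\Sigma'-\Sigma)_{ab}\E\,\partial_{ab}f$. The mixed derivative is bounded by $\Lambda^2$. The terms containing $\sigma''$ are bounded by integrating by parts in $\zeta$:
\begin{align*}
\E[\sigma''(U+\zeta)\sigma(U'+\zeta)]&=\E\big[\sigma'(U+\zeta)\big(\zeta\sigma(U'+\zeta)-\sigma'(U'+\zeta)\big)\big],\\
\E[\sigma''(U+\zeta)]&=\E[\zeta\sigma'(U+\zeta)] .
\end{align*}
This proves \eqref{eq:Psi}.

Let $Z,Z'$ be the solutions in $H_N$ for the streams $x,y$. The law of the weights is invariant under relabelling of the $N$ components, so
\[
\E K_N(x,y)=\sum_{k,l,i,j}x_k^iy_l^j\,\E\big[V_i(Z_{k-1})_1V_j(Z'_{l-1})_1\big].
\]
By \eqref{eq:cavity}, replacing $Z,Z'$ with $Z^\circ,Z'^\circ$ changes each expectation by at most $C/\sqrt N$. It then equals $\E\Psi_{ij}(\Sigma^\circ)$, where $\Sigma^\circ$ is the Gram matrix of $Z^\circ_{k-1}$ and $Z'^\circ_{l-1}$. By Lemma \ref{lem:conc} and \eqref{eq:Psi}, this is within $C/\sqrt N$ of $\Psi_{ij}(\E\Sigma)$, where $\Sigma$ is the Gram matrix of $Z_{k-1}$ and $Z'_{l-1}$. The kernel $K_\infty(x,y)$ is given exactly by the same sum with the Gram matrices of the infinite system.

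For $r\le L$ let $\Delta(r)$ be the supremum of $|\E K_N-K_\infty|$ over pairs of streams of length at most $r$. It is finite and nondecreasing. Let $s_k,s'_k$ be the lengths of the first $k$ steps of $x,y$. If $\ell(x),\ell(y)\le r$, then \eqref{eq:Psi} gives
\[
|\E K_N(x,y)-K_\infty(x,y)|\le C\sum_{k,l}|x_k|_1|y_l|_1\Big(\frac1{\sqrt N}+\Delta(s_{k-1})+\Delta(s'_{l-1})\Big)\le\frac{C'}{\sqrt N}+C'\int_0^r\Delta(s)\,ds .
\]
By Gronwall's lemma $\Delta(L)\le C/\sqrt N$. Together with Lemma \ref{lem:conc} this proves (i).

For (ii), fix weights in $\cE$ and apply Lemma \ref{lem:det}(c) to the product system on $H_N\times H_\infty$, with $m=\lceil C_1\eps^{-2}\rceil$. For large $C_1$ it then suffices that $|K_N-K_\infty|\le\eps/2$ on $\mathcal N_m\times\mathcal N_m$. By Lemma \ref{lem:conc} and the bound on $\Delta(L)$, the total probability of failure is at most $e^{-N/4}+2(2d+1)^{2m}e^{-\eps^2N/C_2}$. This is at most $e^{-\eps^2N/C}$ if $C$ is large and $N\ge C\eps^{-4}\log(2d)$.
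\end{proof}

\subsection{Recovering the signature}\label{sec:JL}

We now read off the signature from the terminal value. We assume that $\sigma$ is monotone, as Tanh and Sigmoid are, or that
\begin{equation}\label{eq:odd}
\sigma(u)-\sigma(-u)=\kappa u\quad\text{for all }u\text{ and some }\kappa\ne0,
\end{equation}
as holds for ReLU, Softplus, GELU and SiLU. The nonlinearity acts on the signature through a gain that depends on the norm of the state. The following lemma removes this dependence by weighting each component according to its bias. Here $\zeta,\gamma$ are independent standard normal variables.

\begin{lemma}\label{lem:gain}
Let $\sigma$ be monotone and $R,\eta>0$. There is $a\in C_c^\infty(\R)$ such that $c(r)=\E[a(\zeta)\sigma'(\zeta+r\gamma)]$ satisfies $|c(r)-1|\le\eta$ for $r\in[0,R]$. If instead \eqref{eq:odd} holds, the constant $a=2/\kappa$ gives $c\equiv1$.
\end{lemma}

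\begin{proof}
Under \eqref{eq:odd} we have $\sigma'(u)+\sigma'(-u)=\kappa$ almost everywhere, and $\zeta+r\gamma$ is symmetric. This gives the second claim. For the first, let $\psi(b)=\exp(-\delta\sqrt{1+b^2})$ and
\[
I(r)=\int\psi(b)\,\E\sigma'(b+r\gamma)\,db=\int\E\psi(b-r\gamma)\,\sigma'(b)\,db .
\]
Since $\sigma'$ has one sign, $I(0)\ne0$ and $I(r)/I(0)$ lies between $\E e^{-\delta R|\gamma|}$ and $\E e^{\delta R|\gamma|}$. For small $\delta$ it is within $\eta/2$ of $1$. Choose $\tilde\psi\in C_c^\infty(\R)$ with $\Lambda\|\psi-\tilde\psi\|_{L^1}\le\eta|I(0)|/2$. Then $a=\tilde\psi/(I(0)p)$ has the required property, where $p$ is the standard normal density.
\end{proof}

\begin{theorem}[Compression of the signature]\label{thm:JL}
Let $\sigma$ be monotone or satisfy \eqref{eq:odd}, and let $L>0$ and $\eps\in(0,1)$. There is $C=C(\sigma,L,\eps)$ such that the following holds for every $d$ and every $N\ge C\log(2d)$. There are readouts $w_v\in\R^N$, of the form \eqref{eq:readout} or zero, such that with probability at least $1-e^{-N/C}$ we have $\sup_v\|w_v\|_N\le C$ and
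\[
\sup_{\ell(x)\le L}\ \sup_{v\ne\emptyset}\ \big|\langle w_v,\RS^N(x)\rangle_N-\Sig^v(x)\big|\le\eps ,
\]
where $x$ ranges over paths. Under \eqref{eq:odd}, and for words of length at most $n$, one may take
\[
w_{i_1\dots i_r}=(2/\kappa)^rA_{i_r}\cdots A_{i_2}\xi_{i_1}\qquad\text{and}\qquad C=C(\sigma,L,n)\,\eps^{-4}.
\]
\end{theorem}

\begin{proof}
For the first statement choose $n$ with $L^r/r!\le\eps$ for all $r>n$, and put $w_v=0$ if $|v|>n$. Let $R=R(\sigma,L)$ bound $\|Z^\circ_k\|_N$ on $\cE$ for all streams of length at most $L$. For $\eta\in(0,1)$ take $a$ from Lemma \ref{lem:gain}, and use \eqref{eq:readout} with
\[
\phi_0(b)=ba(b)-a'(b),\qquad\phi(u,b)=a(b)\,B\tanh(u/B).
\]
The parameters $\eta$ and $B$ are chosen below. Under \eqref{eq:odd} we use $a=2/\kappa$ and $\phi(u,b)=2u/\kappa$, which amounts to $\eta=0$ and $B=\infty$. In both cases $\phi_0$ and $\phi$ are smooth and Lipschitz.

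\emph{First part: the mean.} Fix a stream $x$ with $\ell(x)\le L$. Put $m_v(k)=\E\langle w_v,Z_k\rangle_N$ and $m_\emptyset(k)=1$. By symmetry of the components,
\[
m_{vi}(k)-m_{vi}(k-1)=\sum_jx_k^j\,\E\big[(w_{vi})_1\,\sigma\big((A_jZ_{k-1})_1+(\xi_j)_1\big)\big].
\]
Let $v\ne\emptyset$, $U=(A_iw_v^\circ)_1$ and $U'=(A_jZ^\circ_{k-1})_1$. By \eqref{eq:cavity} and the bound $|B\tanh(u/B)-u|\le u^2/B$, the expectation on the right differs from
\[
\E\big[a((\xi_i)_1)\,U\,\sigma\big(U'+(\xi_j)_1\big)\big]
\]
by at most $C_1/B+C_2/\sqrt N$. The constant $C_1$ does not depend on $B$, because $|\phi(u,b)|\le|u|\sup|a|$ bounds the moments of $\|w_v^\circ\|_N$ uniformly in $B$.

Condition on all weights other than the first rows and the first bias entries. Then $(U,U')$ is centred normal and independent of these bias entries. If $j\ne i$, then $U$ is independent of the other factors and the expectation vanishes. If $j=i$, Gaussian integration by parts shows that it equals
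\[
\E\big[\langle w_v^\circ,Z^\circ_{k-1}\rangle_N\;c(\|Z^\circ_{k-1}\|_N)\big].
\]
For $v=\emptyset$ the same holds with the scalar product replaced by $1$, since $\E\phi_0(\zeta)=0$ and $\E[\phi_0(\zeta)\sigma(\zeta+r\gamma)]=c(r)$.

By Lemma \ref{lem:conc} the scalar product is within $C/\sqrt N$ of $m_v(k-1)$ in $L^2$. The function $c$ is bounded, and the factor $c(\|Z^\circ_{k-1}\|_N)$ is within $\eta$ of $1$ on $\cE$. After enlarging $C_2$ we obtain, with $\rho=C_1/B+C_2/\sqrt N$,
\[
\big|m_{vi}(k)-m_{vi}(k-1)-x_k^i\,m_v(k-1)\big|\le|x_k|_1\big(\eta\,|m_v(k-1)|+\rho\big).
\]
The signature of the stream satisfies this recursion with zero right-hand side. Let $\delta_r$ be the largest value of $|m_v(k)-\Sig^v_k|$ over all $k$ and all $v$ with $|v|=r$. Then $\delta_0=0$ and $\delta_{r+1}\le2L\delta_r+L(\eta e^L+\rho)$. Hence $\delta_r\le C_0(\eta+\rho)$ for $r\le n$, where $C_0$ depends only on $n$ and $L$. We choose first $\eta$, then $B$, then a lower bound on $N$, so that this is at most $\eps/3$.

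\emph{Second part: all paths at once.} On $\cE$ we have $\|w_v\|_N\le C$. Apply Lemma \ref{lem:det}(c) to the product of the randomised signature and the signature, with $m=\lceil C_3\eps^{-2}\rceil$. For large $C_3$, every path $x$ of length at most $L$ then has a stream $\hat x\in\mathcal N_m$ such that the values of $\langle w_v,\RS^N\rangle_N-\Sig^v$ at $x$ and $\hat x$ differ by at most $\eps/3$ for all $|v|\le n$. By Lemma \ref{lem:conc}, for $N\ge C\eps^{-2}$, the probability that $\cE$ fails or that some $\langle w_v,\RS^N(\hat x)\rangle_N$ with $|v|\le n$ and $\hat x\in\mathcal N_m$ is more than $\eps/3$ from its mean is at most
\[
e^{-N/4}+2nd^n(2d+1)^me^{-\eps^2N/C_4}.
\]
This gives the first statement. Under \eqref{eq:odd} the constants $C_0,\dots,C_4$ depend only on $\sigma,L,n$, which gives the second.
\end{proof}

\begin{remark}
No feature map with linear readouts improves the order $\log d$. Suppose that a map into $\R^N$ yields the $d$ coefficients of level one with error at most $L/4$ on the straight lines from $0$ to $Le_j$. The $d$ vectors of outputs lie in a subspace of $(\R^d,|\cdot|_\infty)$ of dimension at most $N$. They have norm at most $5L/4$ and mutual distance at least $L/2$. Comparing volumes of balls of radius $L/4$ and $3L/2$ in this subspace gives $d\le6^N$.
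\end{remark}

\section{Comparing laws using the randomised signature}\label{sec:law}

From now on constants may depend on $d$. Expectations are taken over the random path with the weights fixed. For laws $\mu,\nu$ of random paths and $N\le\infty$ we define
\[
\RSW^N(\mu,\nu)=\big\|\E_\mu[\RS^N(X)]-\E_\nu[\RS^N(X)]\big\|_{H_N}.
\]
We write $\RSW^{N,\pi}$ for the same quantity computed from the streams $X^\pi$. This is the distance of \citet{BGW}, normalised, and with the terminal value in place of the terminal difference. The terminal difference is treated in Theorem \ref{thm:semi}.

\subsection{The expected randomised signature}

Let $\Pi_i$ be the orthogonal projection of $H_\infty$ onto the centred functions of $(g_{i,k})_{k\ge0}$, and let $\bar V_i(z)=V_i(z)-\E_QV_i(z)$. By independence,
\begin{equation}\label{eq:proj}
\Pi_iV_j(z)=\delta_{ij}\bar V_i(z).
\end{equation}
The next lemma is a Hilbert space version of the Fourier argument of \citet{Hornik}. It uses Wiener's theorem \citep[Theorem 9.3]{Rudin}: if $f\in L^1(\R)$, $\varphi\in L^\infty(\R)$ and $f*\varphi=0$, then $\hat f$ vanishes on the support of the distribution $\hat\varphi$.

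\begin{lemma}\label{lem:disc}
Let $m$ be a finite signed Borel measure on $H_\infty$ with $\int\|V_i\|\,d|m|<\infty$. If $\int\bar V_i\,dm=0$, then $m=0$.
\end{lemma}

\begin{proof}
Since $\sigma$ is not affine, there is $h$ such that the bounded function $\sigma_h=\sigma(\cdot+h)-\sigma$ is not constant. It is then not a polynomial, so the support of its Fourier transform contains some $\lambda\ne0$.

The series defining $G_iz$ gives a version that is jointly measurable in $z$ and $g=(g_{i,k})_{k\ge1}$. Let $m_g$ be the image of $m$ under $z\mapsto G_iz$ for fixed $g$. By hypothesis $\int V_i\,dm$ is a constant random variable. Since $\zeta_i$ is independent of $g$ and has a positive density, Fubini's theorem shows that for almost every $g$ the function $b\mapsto\int\sigma(u+b)\,m_g(du)$ is constant almost everywhere. Hence $\int\sigma_h(u+b)\,m_g(du)=0$ for almost every $b$. Apply Wiener's theorem to the convolution of the reflection of $m_g$ with a normal density. As $m_g$ is real, we obtain
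\[
\int e^{\mathrm i\lambda G_iz}\,m(dz)=0\qquad Q\text{-almost surely}.
\]
Multiplying by $e^{-\mathrm i\lambda G_iu}$ and taking the expectation gives $\int e^{-\lambda^2\|z-u\|^2/2}\,m(dz)=0$ for all $u\in H_\infty$. So $\tilde m=e^{-\lambda^2\|z\|^2/2}m$ satisfies $\int e^{s\langle z,u\rangle}\tilde m(dz)=0$ for all $u$ and all real $s$. The left side is an entire function of $s$. Thus the Fourier transform of $\tilde m$ vanishes, and $m=0$.
\end{proof}

For a path $x$ with solution $Z$ in $H_\infty$, define signed measures on $H_\infty$ by $m_i^x(D)=\int_0^T1_D(Z_s)\,dx_s^i$. They have compact support and total variation at most $\ell(x)$. By \eqref{eq:proj},
\begin{equation}\label{eq:current}
\Pi_i\RS^\infty(x)=\int\bar V_i\,dm_i^x .
\end{equation}
Lemma \ref{lem:disc} therefore shows that the single vector $\RS^\infty(x)$ determines all the measures $m_i^x$.

Let $\cX_L$ be the set of $(L/T)$-Lipschitz paths. It is compact for the uniform norm and closed under stopping, $x\mapsto x_{\cdot\wedge s}$. Every path of length at most $L$ is a reparametrisation of an element of $\cX_L$, and reparametrisation changes neither $\RS^\infty$ nor $\Sig$. Both maps are continuous on $\cX_L$ by Lemma \ref{lem:det}(a).

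\begin{lemma}\label{lem:equiv}
For paths $x,y$ we have $\RS^\infty(x)=\RS^\infty(y)$ if and only if $\Sig(x)=\Sig(y)$. The resulting bijection between the two ranges is Borel in both directions.
\end{lemma}

\begin{proof}
We work on $\cX_L$ and use a standard consequence of compactness. If $F,F'$ are continuous maps from $\cX_L$ to metric spaces and $F'$ is constant on the fibres of $F$, then $F'=f\circ F$ with $f$ continuous on $F(\cX_L)$.

Suppose that $\Sig^v=f_v\circ\RS^\infty$ with $f_v$ continuous, which is true for the empty word. Applying this to stopped paths gives $\Sig^{vi}(x)=\int f_v\,dm_i^x$. The right side is determined by $\RS^\infty(x)$. So $\Sig^{vi}$ is also a continuous function of $\RS^\infty$, and by induction every signature coefficient is.

Conversely, let $\Sig(x)=\Sig(y)$. Then
\[
\int_0^Tf(\Sig_s(x))\,dx_s^i=\int_0^Tf(\Sig_s(y))\,dy_s^i
\]
whenever $f$ is a finite linear combination of coordinates and constants. By the shuffle identity these functions form an algebra on the compact set $\Sig(\cX_L)$. By the Stone--Weierstrass theorem the equality holds for all continuous real $f$, hence for all continuous $H_\infty$-valued $f$. The Picard iterates $P_0=0$ and $P_{k+1}(x)=\sum_i\int_0^TV_i(P_k(x_{\cdot\wedge s}))\,dx^i_s$ are continuous on $\cX_L$. It follows inductively that each is a continuous function of $\Sig$. They converge to $\RS^\infty$, so $\RS^\infty(x)=\RS^\infty(y)$.

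The bijection is a homeomorphism between the compact sets $\Sig(\cX_L)$ and $\RS^\infty(\cX_L)$ for each $L\in\mathbb N$. This gives measurability.
\end{proof}

\begin{theorem}[Characterisation of laws]\label{thm:law}
Let $\mu,\nu$ be laws of random paths. Assume that $\sigma$ is bounded and the lengths are integrable, or that the lengths are bounded. Then $\RSW^N(\mu,\nu)\to\RSW^\infty(\mu,\nu)$ in probability as $N\to\infty$. The limit is zero if and only if the signature has the same law under $\mu$ and $\nu$.
\end{theorem}

By \citet{HL}, two paths have the same signature exactly when they are tree-like equivalent. So $\RSW^\infty$ is a metric on laws of tree-like equivalence classes.

\begin{proof}
If the lengths are at most $L$, then $\RSW^N(\mu,\nu)^2$ is the integral of $K_N$ against $(\mu-\nu)^{\otimes2}$, and convergence follows from Theorem \ref{thm:limit}(ii). If $\sigma$ is bounded, then $\|\RS^N(x)\|_{H_N}\le\ell(x)\sup|\sigma|$ for all $N\le\infty$. Restricting $\mu-\nu$ to $\{\ell\le L\}$ thus causes an error that tends to zero as $L\to\infty$, uniformly in $N$, and the same argument applies.

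If the signatures have the same law, then so do the variables $\RS^\infty(X)$ by Lemma \ref{lem:equiv}, and the limit is zero. Conversely, suppose that the limit is zero. The finite signed measures $m_i^\mu=\E_\mu[m_i^X]$ and $m_i^\nu=\E_\nu[m_i^X]$ are carried by a set on which $V_i$ is bounded. By \eqref{eq:current} and Lemma \ref{lem:disc}, $m_i^\mu=m_i^\nu$ for every $i$. For $u\in H_\infty$ the chain rule along \eqref{eq:system} gives
\[
\E_\mu\big[e^{\mathrm i\langle u,\RS^\infty(X)\rangle}\big]=1+\mathrm i\sum_{j=1}^d\int e^{\mathrm i\langle u,z\rangle}\langle u,V_j(z)\rangle\,m_j^\mu(dz),
\]
and likewise for $\nu$. So $\RS^\infty(X)$ has the same characteristic function, hence the same law, under $\mu$ and $\nu$. Lemma \ref{lem:equiv} concludes the proof.
\end{proof}

\begin{remark}
The corresponding statement for the expected signature is false. For $X_t=(t,t\vartheta)$ the expected signature depends only on the moments of $\vartheta$, and the lognormal law is not determined by its moments \citep{Heyde}.
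\end{remark}

\subsection{Universal approximation properties}

Theorem \ref{thm:law} yields universality by duality, for every activation that satisfies Assumption \ref{ass}.

\begin{theorem}[Universality]\label{thm:univ}
Let $\cX\subseteq\cX_L$ be closed, and let $f\in\mathcal C(\cX)$ take equal values on paths with equal signatures. For every $\eps>0$ there are $C$ and $c\in\R$ with the following property. If $N\ge C$, then with probability at least $1-e^{-N/C}$ there is $w\in\R^N$ with $\|w\|_N\le C$ and
\[
\sup_{x\in\cX}\big|f(x)-c-\langle w,\RS^N(x)\rangle_N\big|\le\eps .
\]
With the same $w$, this bound also holds for $\RS^N(x^\pi)$, for every partition $\pi$ of mesh at most $1/C$.
\end{theorem}

\begin{proof}
Let $\rho$ be a signed measure on $\cX$ that annihilates the constants and all $K_\infty(y,\cdot)$ with $y\in\cX$. Then $\rho$ is a multiple of a difference of two probability measures, and $\|\int\RS^\infty d\rho\|^2=\iint K_\infty\,d\rho\,d\rho=0$. By Theorem \ref{thm:law} the image of $\rho$ under $\Sig$ is zero. Since $f$ is a continuous function of $\Sig$, we get $\int f\,d\rho=0$. By the Hahn--Banach theorem, $f$ is uniformly within $\eps/3$ of a finite sum $c+\sum_j\beta_jK_\infty(y_j,\cdot)$.

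Put $w=\sum_j\beta_j\RS^N(y_j)$. By Theorem \ref{thm:limit}(ii), with the stated probability $\cE$ holds and $\langle w,\RS^N\rangle_N$ is uniformly within $\eps/3$ of $\sum_j\beta_jK_\infty(y_j,\cdot)$. On $\cE$, Lemma \ref{lem:det} bounds $\|w\|_N$. Its part (b) shows that passing to $x^\pi$ costs at most $\eps/3$ when the mesh is small.
\end{proof}

\subsection{Comparison with the Wasserstein-1 metric}

In this subsection let $T=1$ and $d\ge2$. Let $\cX\subseteq\cX_d$ consist of the paths with $x^1_t=t$ whose other coordinates are $1$-Lipschitz. We write $W_1$ for the Wasserstein-1 metric on laws on $\cX$, with respect to the uniform norm.

\begin{corollary}\label{cor:W1}
For every $\eps>0$ there is $C$ such that for $N\ge C$, with probability at least $1-e^{-N/C}$,
\[
C^{-1}\,\RSW^N(\mu,\nu)\le W_1(\mu,\nu)\le\eps+C\,\RSW^{N}(\mu,\nu)
\]
for all laws $\mu,\nu$ on $\cX$. The upper bound also holds with $\RSW^{N,\pi}$, for every partition $\pi$ of mesh at most $1/C$.
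\end{corollary}

\begin{proof}
The lower bound holds on $\cE$ by Lemma \ref{lem:det}(a). The signature is injective on $\cX$, because it contains the integrals $\int t^k\,dx^i_t/k!$. So Theorem \ref{thm:univ} applies to every $f\in\mathcal C(\cX)$. The $1$-Lipschitz functions that vanish at a fixed path form a compact subset of $\mathcal C(\cX)$. Apply the theorem with accuracy $\eps/4$ to a finite $\eps/4$-net of this set. Every $1$-Lipschitz $f$ then satisfies $\int f\,d(\mu-\nu)\le\eps+C\,\RSW^N(\mu,\nu)$, and likewise with $\RSW^{N,\pi}$. Kantorovich--Rubinstein duality gives the claim.
\end{proof}

The dimension therefore need not grow when a fixed time interval is sampled more finely. Under \eqref{eq:odd} we can give a rate. The proof reads the signature as a probability distribution on words, as \citet{CDNX} do for monotone paths.

\begin{proposition}\label{prop:rate}
Assume \eqref{eq:odd}. There is $C$ such that for $N\ge C$, with probability at least $1-e^{-\sqrt N/C}$,
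\[
W_1(\mu,\nu)\le\frac C{\sqrt n}+(Cn)^n\big(\RSW^N(\mu,\nu)+N^{-1/8}\big)
\]
for all $n\ge1$ and all laws $\mu,\nu$ on $\cX$. In particular, $\RSW^N(\mu,\nu)\le N^{-1/8}$ implies $W_1(\mu,\nu)\le C'\sqrt{\log\log N/\log N}$. On the other hand, every map $\cX\to\R^N$ has equal means under two laws with $W_1(\mu,\nu)\ge2/\lceil\log_2(N+2)\rceil$.
\end{proposition}

\begin{proof}
Define unit vectors in $H_\infty$ by $\omega_i=\zeta_i$ and $\omega_{vi}=G_i\omega_v$. Gaussian integration by parts and \eqref{eq:odd} give $\langle\omega_i,V_j(z)\rangle=\delta_{ij}\kappa/2$ and $\langle\omega_{vi},V_j(z)\rangle=\delta_{ij}(\kappa/2)\langle\omega_v,z\rangle$. By induction,
\begin{equation}\label{eq:exact}
\langle\omega_v,\RS^\infty(x)\rangle=(\kappa/2)^{|v|}\,\Sig^v(x).
\end{equation}

Given $x\in\cX$, draw independent pairs $(U_k,Y_k)_{k\le n}$ with $U_k$ uniform on $[0,1]$. Given $U_k=t$, let $Y_k=e_1\pm(d-1)e_i$ with probability $(\dot x_t^1\pm\dot x_t^i)/(2d-2)$, for $i=2,\dots,d$. The conditional mean of $Y_k$ is $\dot x_t$. The Dvoretzky--Kiefer--Wolfowitz inequality, applied for each possible value of $Y_k$, gives
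\[
\E\sup_t\Big|\frac1n\sum_kY_k1_{\{U_k\le t\}}-x_t\Big|_1\le\frac C{\sqrt n}.
\]
Order the pairs by $U_k$, and let $\hat x$ be the polygon with the ordered velocities $Y_{(k)}$ on $n$ equal time intervals. The normalised sum above equals $\hat x_{k/n}$ at $t=U_{(k)}$. Its first coordinate also controls $|U_{(k)}-k/n|$. As both paths are Lipschitz, $\E\sup_t|\hat x_t-x_t|_1\le C/\sqrt n$.

There are $(2d-2)^n$ possible polygons, each of uniform norm at most $d$. The probability of each is $n!\,(2d-2)^{-n}$ times a signed sum of $2^n$ coefficients $\Sig^v(x)$ with $|v|=n$. Comparing the laws of $\hat x$ under $\mu$ and $\nu$ in total variation, and using \eqref{eq:exact}, we obtain
\[
W_1(\mu,\nu)\le C/\sqrt n+C\,2^nn!\,(2/|\kappa|)^n\,\RSW^\infty(\mu,\nu).
\]
Theorem \ref{thm:limit}(ii), with $\eps$ of order $N^{-1/4}$, gives $\RSW^\infty\le\RSW^N+CN^{-1/8}$ for all pairs of laws. This proves the first claim. The second follows by taking $n$ to be a small multiple of $\log N/\log\log N$.

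For the last claim let $m=\lceil\log_2(N+2)\rceil$. Consider the $2^m$ paths whose second coordinate has slopes $\pm1$ on $m$ equal intervals and whose further coordinates vanish. Their mutual distances are at least $2/m$. Their images in $\R^N$ are affinely dependent, so two laws with disjoint supports among these paths give the same mean.
\end{proof}

A logarithmic rate is thus unavoidable. We do not determine its exact exponent.

\section{Time series generation in continuous time}\label{sec:semi}

Price processes and neural SDE generators do not have bounded variation. In this section $\sigma$ is bounded, and $X$ is a continuous semimartingale on $[0,T]$ with $X_0=0$ and $X^1_t=t$, independent of the weights. We read \eqref{eq:system} as an It\^o equation, which defines $\RS^N(X)$ for $N\le\infty$. Let $X=D+M$ be the decomposition into a process of finite variation and a local martingale. We call $X$ \emph{integrable} if $\ell(D)$ and all $\langle M^i\rangle_T^{1/2}$ have finite expectation.

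For a partition $\pi$, let $\underline t$ be the last point of $\pi$ not exceeding $t$. The solution of $dZ^\pi_t=\sum_iV_i(Z^\pi_{\underline t})\,dX_t^i$ with $Z^\pi_0=0$ interpolates the recursion driven by the stream $X^\pi$.

\begin{lemma}\label{lem:euler}
Fix $K$. As the mesh of $\pi$ tends to zero, $\sup_t\|Z_t-Z_t^\pi\|\to0$ in probability, uniformly over all separable Hilbert spaces and all $K$-Lipschitz fields bounded by $K$. If $X$ is integrable, the convergence holds in $L^1$, with the same uniformity.
\end{lemma}

\begin{proof}
Let $S_t$ be the sum of the length of $D$ on $[0,t]$ and of all $\langle M^i\rangle_t$. Put $\tau_r=\inf\{t:S_t\ge r\}\wedge T$ and fix $L$. For $r\le L$ and bounded predictable $h_i$, the inequalities of Cauchy--Schwarz and Doob give
\[
\E\sup_{t\le\tau_r}\Big\|\sum_i\int_0^th_i\,dX^i\Big\|^2\le C\,\E\int_0^{\tau_r}\max_i\|h_i\|^2\,dS ,
\]
with $C=C(L,d)$. Take $h_i=V_i(Z_t)-V_i(Z^\pi_{\underline t})$. Up to time $\tau_L$ its norm is at most $K\|Z_t-Z^\pi_t\|+K^2o_\pi$, where $o_\pi=\sup_{t\le\tau_L}|X_t-X_{\underline t}|_1$. By dominated convergence $o_\pi\to0$ in $L^2$. After a change of time, the function $f(r)=\E\sup_{t\le\tau_r}\|Z_t-Z_t^\pi\|^2$ satisfies
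\[
f(r)\le C\,\E o_\pi^2+C\int_0^rf(s)\,ds,\qquad r\le L .
\]
So $f(L)\to0$ uniformly. Since the probability of $\tau_L<T$ tends to zero as $L\to\infty$, the first claim follows.

Now let $X$ be integrable. The Burkholder--Davis--Gundy inequality holds in every Hilbert space with the same constant. Hence the expected maximal increments of $Z$ and of $Z^\pi$ on $[\tau_L,T]$ are at most
\[
CK\sum_i\E\Big[\int_{\tau_L}^T|dD^i|+\big(\langle M^i\rangle_T-\langle M^i\rangle_{\tau_L}\big)^{1/2}\Big].
\]
This tends to zero as $L\to\infty$, which gives the second claim.
\end{proof}

The clock ensures that the current state of the infinite system records the time and the whole past.

\begin{lemma}\label{lem:past}
Let $Z$ be the solution in $H_\infty$.
\begin{enumerate}
\item[(a)] There is a Borel map $\Theta$ on $H_\infty$, not depending on $X$, such that almost surely $\Theta(Z_t)=(t,Z_{\cdot\wedge t})$ for all $t$.
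\item[(b)] For each $t$, $X_t$ is the limit in probability of a sequence of continuous functions of $Z_{\cdot\wedge t}$. These functions do not depend on $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the set of pairs $(t,z)\in[0,T]\times\mathcal C([0,T];H_\infty)$ such that $z_0=0$, $z$ is constant on $[t,T]$, and $\Pi_1z_s=\int_0^s\bar V_1(z_r)\,dr$ for $s\le t$. This set is closed. By \eqref{eq:proj} it contains $(t,Z_{\cdot\wedge t})$ for all $t$, almost surely.

We show that the continuous map $(t,z)\mapsto z_t$ is injective on $\mathcal P$. Suppose that $z_t=z'_{t'}$. By Lemma \ref{lem:disc} the occupation measures $\int_0^t\delta_{z_r}dr$ and $\int_0^{t'}\delta_{z'_r}dr$ agree. Their masses give $t=t'$. If $t>0$, their supports give $z([0,t])=z'([0,t])$. So for each $s\le t$ there is $s'\le t$ with $z_s=z'_{s'}$. The same argument for the stopped pairs gives $s=s'$, hence $z=z'$. By the Lusin--Souslin theorem the map has a Borel image and a Borel inverse. This proves (a).

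For (b), note that $\|\bar V_i(z)\|^2$ is the variance of $\sigma(\sqrt{1+\|z\|^2}\,\gamma)$ and is therefore positive. So $h_i=\bar V_i/\|\bar V_i\|^2$ is continuous, and $\langle h_i(z),V_j(z)\rangle=\delta_{ij}$ by \eqref{eq:proj}. For a partition $(t_k)$,
\[
\sum_k\big\langle h_i(Z_{t_k\wedge t}),Z_{t_{k+1}\wedge t}-Z_{t_k\wedge t}\big\rangle=\sum_j\int_0^t\langle h_i(Z_{\underline s}),V_j(Z_s)\rangle\,dX_s^j .
\]
As the mesh tends to zero, the integrands converge to $\delta_{ij}$ uniformly, almost surely. So these sums converge to $X^i_t$ in probability.
\end{proof}

\subsection{The discriminator}

The terminal difference used by \citet{BGW} is affine in the last input, so it cannot determine the law of that input. We therefore append one clock step $e_1$ to the data. The terminal difference is then the bounded feature
\[
\Delta\RS^N(X)=V_1(\RS^N(X)).
\]
We write $\Delta\RSW^{N,\pi}$ and $\Delta\RSW^\infty$ for the distances defined with this feature.

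\begin{theorem}[Laws of semimartingales]\label{thm:semi}
Let $X,X'$ be semimartingales as above, with laws $\mu,\nu$. Let $N\to\infty$ and let the mesh of $\pi$ tend to zero, at arbitrary relative speeds. Then
\[
\Delta\RSW^{N,\pi}(\mu,\nu)\to\Delta\RSW^\infty(\mu,\nu)\quad\text{in probability},
\]
and the limit is zero if and only if $\mu=\nu$. If $X$ and $X'$ are integrable, the same holds for $\RSW^{N,\pi}$ and $\RSW^\infty$.
\end{theorem}

\begin{proof}
Fix a partition $\pi_0$. Both features are linear combinations of randomised signatures of at most two streams. We truncate the length as in the proof of Theorem \ref{thm:law}, using boundedness of the feature in the first case and integrability of $\ell(X^{\pi_0})$ in the second. Theorem \ref{thm:limit}(i) and Fubini's theorem then show that the distance for $(N,\pi_0)$ converges in probability to the distance for $(\infty,\pi_0)$. By Lemma \ref{lem:euler}, the distance for $(N,\pi)$ approaches its continuous-time version as the mesh tends to zero, uniformly over $N\le\infty$ and over weights in $\cE$. Taking $\pi_0$ fine proves the joint convergence. It also shows that the limit is zero when $\mu=\nu$.

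Conversely, suppose that the limit is zero, and let $Z,Z'$ be the two solutions in $H_\infty$. The variable $\Pi_1Z_T=\int_0^T\bar V_1(Z_t)\,dt$ is bounded, and we claim that $\E\Pi_1Z_T=\E\Pi_1Z'_T$. For $\RSW^\infty$ this is immediate. For $\Delta\RSW^\infty$, Lemma \ref{lem:disc} shows that $Z_T$ and $Z'_T$ have the same law, which implies the claim.

Lemma \ref{lem:disc} now gives $\int_0^T\mathrm{Law}(Z_t)\,dt=\int_0^T\mathrm{Law}(Z'_t)\,dt$. Taking images under $\Theta$, we find that
\[
\int_{T-\delta}^T\E h(Z_{\cdot\wedge t})\,dt=\int_{T-\delta}^T\E h(Z'_{\cdot\wedge t})\,dt
\]
for all $\delta\in(0,T)$ and all bounded continuous $h$. Dividing by $\delta$ and letting $\delta\to0$ shows that the processes $Z$ and $Z'$ have the same law. By Lemma \ref{lem:past}(b), so do $X$ and $X'$.
\end{proof}

\subsection{The generator}

Let $X=(t,W)$ for a $(d-1)$-dimensional Brownian motion $W$ with its augmented filtration. The solution $R$ of \eqref{eq:system} in $H_N$ is the continuous-time form of the reservoir in the generator of \citet{BGW}. Their model has a trained initial state and a separate readout at each time. We show that the zero initial state and one constant readout suffice. Let $\mathcal L$ be the Hilbert space of predictable $\R^d$-valued processes $\alpha$ with $\|\alpha\|_{\mathcal L}^2=\E\int_0^T|\alpha_t|_2^2\,dt<\infty$.

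\begin{theorem}[Universality of the generator]\label{thm:gen}
Let $Y_t=\sum_i\int_0^t\alpha^i_s\,dX^i_s$ with $\alpha\in\mathcal L$, and let $\eps>0$. With probability tending to one as $N\to\infty$, there is $w\in\R^N$ such that
\[
\sum_{i=1}^d\E\int_0^T\big|\alpha^i_t-\langle w,V_i(R_t)\rangle_N\big|^2dt\le\eps^2 .
\]
Thus the drift and the volatility of $\langle w,R\rangle_N$ approximate those of $Y$, and $\E\sup_t|Y_t-\langle w,R_t\rangle_N|^2\le(2T+8)\eps^2$.
\end{theorem}

Vector-valued targets are covered by taking one readout for each coordinate.

\begin{proof}
For $N\le\infty$ let $I^N:H_N\to\mathcal L$ map $w$ to $(\langle w,V_i(Z_t)\rangle_{H_N})_{i\le d}$, where $Z$ is the solution in $H_N$. Define $I^{N,\pi}$ in the same way with $Z^\pi_{\underline t}$ in place of $Z_t$.

\emph{First part: $I^\infty$ has dense range.} Let $\beta\in\mathcal L$ be orthogonal to the range. Then $\sum_i\E\int_0^T\beta^i_tV_i(Z_t)\,dt=0$. By \eqref{eq:proj} and Lemma \ref{lem:disc}, each signed measure $\E\int_0^T\beta^i_t\delta_{Z_t}\,dt$ vanishes. By Lemma \ref{lem:past}(a) it follows that
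\[
\E\Big[h(Z_{\cdot\wedge s})\int_s^{s'}\beta^i_t\,dt\Big]=0
\]
for all $s<s'$ and all bounded Borel $h$. By Lemma \ref{lem:past}(b), $Z$ generates the Brownian filtration up to null sets. So $\beta$ is orthogonal to all simple predictable processes, and $\beta=0$.

\emph{Second part: finite dimension.} Choose $u\in H_\infty$ with $\|\alpha-I^\infty u\|_{\mathcal L}\le\eps/5$. By Lemma \ref{lem:euler}, continuity of $X$ and boundedness of $\sigma$, there is $\pi$ such that
\[
\|I^N-I^{N,\pi}\|\le\frac{\eps}{5(\|u\|+2)}
\]
for $N=\infty$, and for all finite $N$ on $\cE$. Each $V_i(Z^\pi_{\underline t})$ is the difference of the randomised signatures of two streams. Hence $I^{\infty,\pi}u$ depends only on the projection of $u$ onto the closed span of the $\RS^\infty(y)$, where $y$ ranges over streams. So there is a finite sum $u'=\sum_jc_j\RS^\infty(y_j)$ with $\|u'\|\le\|u\|+1$ and $\|I^{\infty,\pi}(u-u')\|_{\mathcal L}\le\eps/5$.

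Put $w=\sum_jc_j\RS^N(y_j)$. By Theorem \ref{thm:limit}(i), $\|w\|_N\to\|u'\|$ in probability. For each fixed time and Brownian path, the same theorem shows that the value of $I^{N,\pi}w$ converges in probability to that of $I^{\infty,\pi}u'$. These values are uniformly bounded on the event $\|w\|_N\le\|u\|+2$. By dominated convergence, $\|I^{N,\pi}w-I^{\infty,\pi}u'\|_{\mathcal L}\le\eps/5$ with probability tending to one. Adding the five errors gives $\|\alpha-I^Nw\|_{\mathcal L}\le\eps$. The last assertion follows from the inequalities of Cauchy--Schwarz and Doob.
\end{proof}

\end{document}
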